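# The Minimax Regret of Adversarial Reinforcement Learning Has Exponential Base $S\sqrt A+SA/\log S$

Claude

*Autonomous unpublished manuscript*

## Abstract

An oblivious adversary chooses the transitions and losses of $T$ episodic Markov decision processes (MDPs) with horizon $K$, $S$ states per layer and $A$ actions. The learner has bandit feedback and competes with the best history-dependent policy. Wang, Ji, Shi and Zou (2026) obtained regret $\widetilde O(\sqrt{(SA)^KT})$ and stated a matching lower bound. We show that the minimax regret is instead
$$\sqrt{\Theta\big(S\sqrt A+SA/\log S\big)^K\,T}$$
whenever $K\ge\log(SA)$ and $(SA)^{3K}\le T\le\exp(cS^{1/10})$. In particular, their lower bound is false. Our algorithm estimates optimal values while examining few actions at high precision, using a low-degree polynomial for the OR function. Our lower bound shows that no algorithm does better, even when the MDPs are drawn independently from one distribution.

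## 1 Introduction

When transitions change between episodes, the states seen early in an episode carry information about the later ones. Wang et al. (2026) observed that the best fixed policy may therefore depend on the history. Their algorithm has regret $\widetilde O(\sqrt{(SA)^KT})$, which charges for every trajectory. This leads to the question:

> *How much does each additional step of the horizon really cost?*

We show that each step multiplies the squared regret by $\Theta(B)$, where
$$B=S\sqrt A+\frac{SA}{\log S}.$$
More states thus make the actions cheaper. The effective number of actions falls like $A/\log S$ until it reaches $\sqrt A$.

### 1.1 Challenges

An algorithm that beats $SA$ must choose among subtrees of the history tree without learning how to play in most of them. It needs estimates of their optimal values, and collecting the data must cause little regret. Actions that fall behind must therefore be sampled less. The adversary can later make such an action optimal, and by then the missing data cannot be recovered.

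A lower bound faces the opposite difficulty. All state sequences below an action give evidence about that action. This pooled evidence must be made useless at every layer, against adaptive learners.

### 1.2 Contributions

1. *Algorithm.* We give an algorithm whose regret has base $O(B)$ against every oblivious adversary (Theorem 5.1).
2. *Lower bound.* We construct instances that force base $\Omega(B)$, for all $S,A\ge2$ (Theorem 5.2).
3. *Minimax regret.* Together these determine the base up to an absolute constant (Corollary 5.3).

### 1.3 Related Works

***Upper Bound Analysis.*** Regret bounds scaling with the square root of the tree size were proved for extensive-form games by Bai et al. (2022) and Fiegel et al. (2023), and for the present model by Wang et al. (2026). Schlisselberg et al. (2026) treat partly adversarial transitions and Markov comparators.

Kong et al. (2020) showed that estimating the optimal value can be easier than learning. Lee et al. (2023) approximate the maximum by polynomials for this purpose, and Foster et al. (2019) use cheap estimates for model selection. Our polynomial comes from the degree–weight trade-off for OR (Nisan and Szegedy, 1994; Servedio et al., 2012). Paying for exploration with negative regret appears in Agarwal et al. (2017) and Qian and Wei (2026).

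***Lower Bound Analysis.*** Apart from the claim of Wang et al., the lower bounds we know have base at most $\max\{S,A\}$ (Tian et al., 2021; Kwon et al., 2021; Schlisselberg et al., 2026). The hard trees of Bai et al. and Fiegel et al. have no chance branching.

We reuse the hidden-path kernel of Wang et al. Our one-layer construction is a form of bounded indistinguishability for OR (Bogdanov and Williamson, 2017; Bogdanov et al., 2019), built by moment matching as in Wu and Yang (2019). We compose layers with a coupling lemma for interactive systems (Maurer et al., 2007; Lanzenberger and Maurer, 2020).

## 2 Preliminaries

There are $K$ layers, each with $S\ge2$ states and $A\ge2$ actions. For every $t\in[T]$ the adversary fixes in advance an initial distribution, a Markov kernel and losses $\ell_t(s,a)\in[0,1]$. The learner sees only its own trajectory and the losses along it.

The regret $\mathrm{Reg}_T$ is the learner's expected total loss minus that of the best fixed map from histories $(s^0,a^0,\dots,s^k)$ to actions. We write $\mathrm{Reg}^*_T$ for the minimax regret.

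Logarithms are natural, $c$ and $C$ denote absolute constants, and $\mathsf T_k$ is the Chebyshev polynomial. We put $\iota=C_0K\log(SAT)$ for a large absolute constant $C_0$.

For the upper bound we draw all transitions in advance, which only helps the comparator. Each trajectory then has a fixed reward $1-\text{loss}/K\in[0,1]$ in each episode. We work on the following tree.

- The root is a *chance node* of height $K$.
- A chance node of height $h+1$ has $5S$ children, which are *decision nodes* of height $h+1$.
- Such a decision node $v$ has children $va$, $a\in[A]$, which are chance nodes of height $h$. Chance nodes of height $0$ are leaves.
- An episode *active* at a non-leaf chance node is active at exactly one child. An episode active at a decision node is active at all its children. It has a reward in $[0,1]$ at each leaf where it is active.

The tree is *balanced* if at most $n_h=2TS^{h-K}$ episodes are active at each chance node of height $h$.

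**Lemma 2.1.** By playing uniformly in $C\iota(SA)^K$ episodes in expectation, the learner can, with probability at least $1-1/T$, arrange the other episodes online into a balanced tree. Given the uniform episodes, this tree is fixed. Its policies include all history-dependent policies.

For an interval $I$ of episodes, $V_u(I)$ is the best total reward of a fixed policy below node $u$. It is a sum over children at chance nodes and a maximum at decision nodes. We write $J\preceq I$ if $J$ is a prefix of $I$, including $\emptyset$ and $I$.

## 3 Warm-Up: Sparse Maxima and Comebacks

***Sparse Maximum.*** Dividing the samples among $A$ actions multiplies the squared error by $A$. However, a chance node only needs the sum of about $S$ maxima. Each estimate may therefore be very noisy, provided its bias is small. Such an estimate needs few actions.

Let $k=2^{j_*}$ be the largest power of two with $k\le\min\{\sqrt A,(\log S)/40\}$, and put $d=8A/k$. Then $Sd=\Theta(B)$. Given $\varepsilon_0>0$, let $\varepsilon_j=4^j\varepsilon_0$ and $\rho=\varepsilon_{j_*}=k^2\varepsilon_0$.

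A *score table* gives each action $a$ a lowest level $j_a$ and scores $x_{a,j}$ for $j\ge j_a$. Level $j$ will have accuracy $\varepsilon_j$. Put $\bar\jmath_a=\max\{j_a,j_*\}$ and $M=\max_a x_{a,\bar\jmath_a}$.

**Lemma 3.1.** There are random sets $\mathcal A_j\subseteq[A]$ with $|\mathcal A_j|\le2^jd$, equal to $[A]$ for $j\ge j_*$, and a random function $Z$ that reads $x_{a,j}$ only for $a\in\mathcal A_j$, such that for every fixed table:

1. $|Z-M|\le S^{1/4}\varepsilon_0$.
2. $\mathbb EZ\le\max_{a,j}x_{a,j}$.
3. If some $a$ has $x_{a,j}\ge y-\varepsilon_j$ for all $j\ge j_a$, then $\mathbb EZ\ge y-2\varepsilon_{j_a}$.

***Comeback Benchmark.*** An action that falls behind and then recovers is estimated poorly. But a learner that switches to it during the recovery earns more than any fixed policy. We therefore estimate, and compete with, a benchmark that includes a small part of this extra reward.

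For $0<\beta\le1/2$, define $U^\beta=V$ at leaves, and sum over children at chance nodes. At a decision node $v$ of height $h$, put $b=\beta2^{-h}$ and
$$U^\beta_v(I)=\max_a\big\{U^\beta_{va}(I)+bD^\beta_a(I)\big\},\qquad D^\beta_a(I)=\max_{J\preceq I}\,(U^\beta_v-V_{va})(J).\tag{1}$$
The right side is a $b$-contraction in $U^\beta_v$, so there is a unique solution, and it vanishes on $\emptyset$.

**Lemma 3.2.**

(a) $V\le U^\beta$. Appending an episode raises $V$ by an amount in $[0,1]$ and raises $U^\beta$ by at most $2$.

(b) Suppose that $z(J)\ge U^\beta_{va}(J)+b\max_{J'\preceq J}(z-V_{va})(J')-R$ for all $a$ and $J\preceq I$. Then $z(I)\ge U^\beta_v(I)-R/(1-b)$.

(c) For $\beta\le1/4$, we have $2U^\beta\le U^{2\beta}+V$.

(d) Partition $I$ into intervals $I_i$. Put $\bar V(J)=\sum_iV(I_i\cap J)$ and $\Delta(J)=\max_{J'\preceq J}(\bar V-V)(J')$. For $\beta\le1/4$, every node of height $h$ and every $J\preceq I$,
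$$U^\beta(J)+\beta2^{-h}\Delta(J)\le\sum_iU^{2\beta}(I_i\cap J).$$

## 4 The Probe-and-Back Algorithm

A *procedure* belongs to a node, starts at some episode and has a rate $p\le1/A$. Before each episode it holds a *proposal*, which is a randomized policy for its subtree. Each active episode calls it independently with probability $p$. When it is called, its proposal is played and it sees the outcome.

The *gain* $G(J)$ of a procedure is the sum of the mean rewards of its proposals over all active episodes in $J$, called or not.

A procedure may divide its calls at random among *lanes* with weights $q$ summing to one. A lane has rate $pq$, and the procedure's gain is the weighted sum of the lanes' gains. A lane may *imitate* another proposal, meaning that it plays the proposal without informing its owner.

For a large absolute constant $C_1$, set
$$E_0=C_1\sqrt{n_0\iota},\quad E_{h+1}=C_1S\sqrt d\,E_h,\quad \beta_h=\frac{16^{-h}}{5A},\quad \Lambda=2^{30}32^KA\iota^{10},\quad\lambda=\sqrt{A\Lambda}.$$

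We build two procedures for each chance node of height $h$. A *probe* has a parameter $\beta\in[\beta_K,\beta_0]$ and outputs two estimates $\hat U,\hat V$. With $\varepsilon=E_h/\sqrt p$, it will satisfy, on every prefix,
$$U^\beta-\varepsilon\le\hat U\le U^{4\beta},\qquad 2V-U^{4\beta}-\varepsilon\le\hat V\le V,\qquad G\ge V-\Lambda\varepsilon.\tag{P}$$
A *learner* will satisfy
$$G\ge U^{\beta_h}-\lambda\varepsilon.\tag{L}$$

At a leaf there is nothing to choose, and both estimates are the importance-weighted reward minus $\varepsilon/2$. Now let $v$ be a decision node of height $h+1$. Time is counted from the start of the procedure.

**Algorithm 1 (probe at $v$).** Put $b=\beta2^{-h-1}$. For $0\le j\le j_{\max}=\lceil\log_2(AT)\rceil$, put $q_j=16^{-j}/(2d)$ and $\varepsilon_j=E_h/\sqrt{pq_j}$.

1. Draw $(\mathcal A_j)$ and $Z$ from Lemma 3.1. Create a lane $(a,j)$ of weight $q_j$ for each $a\in\mathcal A_j$. The remaining weight runs a learner at $v$. Set $\hat D_a(0)=0$.
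2. In episode $t$, let $j_a$ be the least $j$ with $\hat D_a(t-1)\le\Lambda\varepsilon_j$, or $j_{\max}$ if there is none.
3. While $j\ge j_a$, lane $(a,j)$ plays $a$ and runs one probe at $va$ with parameter $\beta$ and outputs $\hat U_{a,j},\hat V_{a,j}$. Once $j<j_a$, the lane switches permanently to a new learner at $v$.
4. After episode $t$, form the table $x_{a,j}=\hat U_{a,j}(t)+2b\hat D_a(t-1)$ and its value $M(t)$. Set
$$\hat D_a(t)=\max\big\{\hat D_a(t-1),\ M(t)-\hat V_{a,\bar\jmath_a}(t)-\varepsilon_{\bar\jmath_a}\big\}.$$
5. Output $Z^U=Z((x_{a,j}))$ and $Z^V=Z((\hat V_{a,j}(t)))$.

The learner is a chain of *stages*, all running at once. A stage receives a *reference* sequence of proposals and tries to output a better one.

**Algorithm 2 (stage at $v$ with weight parameter $w$).** Put $\mu=8\lambda E_h/\sqrt{pw}$ and $\mu_j=2^j\mu$. Idle lanes imitate the reference.

1. A lane of weight $w$ imitates the reference and computes an importance-weighted estimate $\hat G$ of its gain.
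2. For each action $a$, time is cut into *segments*, the first of level $0$. In a segment of level $j$, two lanes reserved for $(a,j)$, each of weight $w4^{-j}/\lambda^2$, run new probes at $va$. The first has parameter $\beta_h/4$ and supplies $\hat U$. The second has parameter $\beta_h/16$ and supplies $\hat V$.
3. After each episode, let $J$ be the current segment so far.
   - If $(\hat U-\hat G)(J)\ge\mu_j$, it ends in a *win* and the next level is $0$.
   - Otherwise, if $(\hat V-\hat G)(J)\le-20\mu_j$ and $2^j<T$, it ends in a *loss* and the next level is $j+1$.
4. A *run* is a sequence of segments from level $0$ through the next win. An action is dropped after $L=\lceil\log_2A\rceil$ wins.
5. At the start, draw $l$ uniformly from $\{0,\dots,L-1\}$, and draw $r\in[A]$ with probability proportional to $1/r$. The stage *backs* run $l+1$ of the $r$-th action to begin such a run, with ties broken by index.
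6. In a level-$j$ segment of the backed run, a lane of weight $w4^{-j}$ runs a new learner at $va$. A lane of weight $w$, shared by all levels, runs a new two-armed Exp3.P that imitates either this learner or the reference.
7. The output is the proposal of Exp3.P during the backed run, and the reference at all other times.

**The learner at $v$** consists of phases $i=\lceil\log_2T\rceil,\dots,1,0$, in this order. Phase $i$ has $m_i$ stages with parameter $w_i$, where
$$m_i=256L^3\min\{2^i,\iota\},\qquad w_i=16^{-i}/(2^{11}L^3).$$
The first reference is arbitrary, and each output is the next reference. A stage uses weight at most $4w_i$, and $\sum_i4m_iw_i<1$. The remaining weight imitates the last output.

At a chance node, either procedure runs an independent copy at each child. The probe reports $\hat U=\sum_vZ^U_v-S\varepsilon_0$ and $\hat V=\sum_vZ^V_v-S\varepsilon_0$.

The full algorithm applies Lemma 2.1, calls the root learner at rate $1/A$, and otherwise imitates it.

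## 5 Theoretical Results: The Minimax Exponential Base

**Theorem 5.1.** If $S\ge\iota^5$, then against every oblivious adversary Probe-and-Back satisfies
$$\mathrm{Reg}_T\le A^{3/2}\iota^6\sqrt{(CB)^K\,T}+\iota^2(SA)^K.$$

**Theorem 5.2.** For all $S,A\ge2$ and $T\ge(SA)^{3K}$,
$$\mathrm{Reg}^*_T\ge\frac cS\sqrt{(cB)^{K-1}\,T}.$$
This holds even if the MDPs are drawn independently from a fixed distribution.

**Corollary 5.3.** If $K\ge\log(SA)$ and $(SA)^{3K}\le T\le\exp(cS^{1/10})$, then
$$\sqrt{(cB)^K\,T}\le\mathrm{Reg}^*_T\le\sqrt{(CB)^K\,T}.$$

Indeed, here $\iota=O(\log^2T)$, so $S\ge\iota^5$. All prefactors are powers of $SA$, which is at most $e^K$, and $(SA)^K\le\sqrt T$.

**Remark 1.** Theorem 5.2 of Wang et al. asserts $\mathrm{Reg}^*_T\ge\sqrt{(SA)^KT}/128$ for $T>4(SA)^K\log T$. Take $T=(SA)^{3K}$.

- For $S=A$ and $K=\lceil\log(SA)\rceil$, our upper bound is $(C/\log S)^{K/2}$ times theirs.
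- For $K=20$ and $S=\lceil e^{\sqrt A}\rceil$, it is $O(A^{-1/2})$ times theirs.

Both ratios tend to zero, and the terminal loss in their model only changes the reward scale from $K$ to $K+1$. In their prior, a single index fixes the early actions for all state sequences. Evidence about that index can be pooled, so the factors $S^K$ and $A^K$ need not multiply. Their upper bound is unaffected.

## 6 Proof Sketch of the Minimax Lower Bound

Random Markov kernels can simulate any tree with uniform chance moves whose mean rewards are close to $1/2$ (Lemma B.1). We build such a tree from the following pair of distributions.

**Lemma 6.1.** For $A\ge A_0$ there are a multiple $m$ of $4$ with $\max\{8,cB/S\}\le m\le A$, and exchangeable laws $\nu_0,\nu_1$ on $\{0,1\}^{A-1}$, such that:

- $\nu_0(\mathbf 0)\ge0.99$ and $\nu_1(\mathbf 0)\le0.05$;
- the two laws of any $m$ coordinates are within total variation $S^{-3}$.

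Every node has a hidden label $\xi\in\{0,1\}$. A chance node passes its label to its $S$ children. A decision node draws the labels of its children from $\nu_\xi$.

A maximum detects whether any child has label $1$, so the value gap between the labels shrinks by only a constant factor per layer. To identify a label, however, the learner must identify more than $m$ labels one layer down, under a single decision node. That node receives only a $1/S$ fraction of the episodes. The number of episodes needed therefore grows by $\Omega(Sm)=\Omega(B)$ per layer. Appendix B gives the proof.

## 7 Conclusion

The cost of the horizon under adversarial transitions is governed by the trade-off between degree and weight in approximating OR. We determined the base up to an absolute constant in the range of Corollary 5.3.

For larger $T$, Theorem 5.2 and the upper bound of Wang et al. leave a factor $O(\log S)$ in the base. The rate for smaller $T$ is not determined here. Our constants are large, and our algorithm relies on the adversary being oblivious.

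## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Y. Bai, C. Jin, S. Mei, T. Yu. Near-optimal learning of extensive-form games with imperfect information. arXiv:2202.01752, 2022.
- A. Bogdanov, N. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.
- A. Bogdanov, C. Williamson. Approximate bounded indistinguishability. ICALP, 2017.
- S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn., 2012.
- C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, M. Valko. Adapting to game trees in zero-sum imperfect information games. ICML, 2023.
- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. arXiv:1906.00531, 2019.
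- W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939, 2021.
- D. Lanzenberger, U. Maurer. Coupling of random systems. TCC, 2020.
- J. Lee, W. Kong, A. Pacchiano, V. Muthukumar, E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.
- U. Maurer, K. Pietrzak, R. Renner. Indistinguishability amplification. CRYPTO, 2007.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
- J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- O. Schlisselberg, T. Lancewicki, Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
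- R. Servedio, L.-Y. Tan, J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. COLT, 2012.
- Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. ICML, 2021.
- Y. Wang, K. Ji, M. Shi, S. Zou. Minimax optimal adversarial reinforcement learning. ICLR, 2026. arXiv:2611.38536.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.

## Appendix A. Upper Bound Analysis

### A.1 Notation and Preliminaries

We may assume $T\ge C\iota(SA)^K$, since otherwise the theorem is trivial. Then $E_h\ge C_1\sqrt{n_h\iota}\ge1$.

Consider a lane of rate $p$ with at most $n_h$ active episodes. Each of the following facts fails with probability $O(T^2e^{-\iota})$.

**(F1)** Importance weighting estimates the gain of a predictable sequence of proposals within $E_h/(2\sqrt p)$ on every interval. If $pn_h\ge\iota$, this is Freedman's inequality with variance $n_h/p$ and increments at most $1/p$. Otherwise we use the estimate $0$, whose error is at most $n_h\le\sqrt{n_h\iota/p}$.

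**(F2)** On every prefix, two-armed Exp3.P gains at least as much as either sequence it imitates, minus $E_h/\sqrt p$. This is trivial if $pn_h<\iota$. Otherwise the lane gets at most $N=4pn_h$ calls. Exp3.P tuned for $N$ calls has regret $O(\sqrt{N\iota})$ with probability $1-e^{-\iota}$, even for adaptive rewards (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). The martingale bound in (F1) converts this into a bound on gains.

We prove (P) and (L) by induction on $h$, with failure probability at most $(SAT)^{C(h+1)}e^{-\iota}$. The case $h=0$ is (F1).

Every subprocedure starts at a stopping time and uses fresh randomness, so the induction hypothesis applies to it conditionally. Since $\iota\le S$, one induction step involves at most $(SAT)^C$ subprocedures and concentration bounds, with $C$ independent of $C_0$. A union bound gives the stated probability. The pathwise inequalities below are on the event that none of these fails.

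### A.2 The Learner

Let $v$ have height $h+1$. Put $\beta=\beta_h$, $\varepsilon=E_h/\sqrt p$ and $b=\beta_{h+1}2^{-h-1}\le1/42$. Fix a time $t$. The *shortfall* of a sequence with gain $G$ is $U_v^{\beta_{h+1}}(t)-G(t)$.

**Segments.** Consider one stage, with reference gain $G$. In a level-$j$ segment of action $a$, the probes have error $\mu_j/8$, and $|\hat G-G|\le\mu/8$. If the segment is backed, the learner at $va$ gains at least $U^\beta_{va}-\mu_j/8$.

Let $J$ be a prefix of the segment. Neither test ended the segment one episode earlier, so (P) and Lemma 3.2(a) give
$$(U_{va}^{\beta/4}-G)(J)\le2\mu_j,\qquad(G-V_{va})(J)\le21\mu_j.\tag{2}$$
The second bound is trivial when $2^j\ge T$.

On a complete lost segment, (P) for the second probe gives $2V_{va}-U_{va}^{\beta/4}-G\le-19\mu_j$. Adding the first bound in (2) gives $V_{va}-G\le-8\mu_j$. By Lemma 3.2(a,c),
$$U_{va}^{\beta/8}-G\le\begin{cases}2\mu_j&\text{on any prefix of a segment},\\-3\mu_j&\text{on a complete lost segment}.\end{cases}\tag{3}$$

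Call the stage *ripe* if some action has $L$ wins by time $t$. Say that it *succeeds* if the backed run ends in a win by time $t$.

**If a stage is not ripe, its reference has shortfall at most $4L\mu$.** Fix $a$ and $J\preceq[1,t]$. Partition $J$ into the segments $I$ of $a$, with levels $j(I)$. By (2) and Lemma 3.2(d),
$$\begin{aligned}U_{va}^{\beta/16}(J)+b\max_{J'\preceq J}(G-V_{va})(J')&\le U_{va}^{\beta/16}(J)+b\Delta_{va}(J)+21b\sum_I\mu_{j(I)}\\&\le\sum_I\Big(U_{va}^{\beta/8}(I)+\tfrac12\mu_{j(I)}\Big).\end{aligned}$$
By (3), a run that reaches level $j$ contributes at most its reference gain plus $\frac52(\mu_j-\sum_{j'<j}\mu_{j'})=\frac52\mu$. There are at most $L$ runs, so the sum is at most $G(J)+3L\mu$. Lemma 3.2(b) with $z=G$ proves the claim.

**A ripe stage succeeds with probability at least $1/(4L^2)$.** Its segments do not depend on its draw $(l,r)$. Let $N_l$ count the actions with at least $l$ wins by time $t$. Since $N_0=A$ and $N_L\ge1$, some $l<L$ has $N_{l+1}\ge N_l/2$. This $l$ is drawn with probability $1/L$. Each rank $r\le N_l$ is drawn with probability at least $1/(2LN_l)$, and at least half of these ranks lead to success.

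**Effect of a stage.** A run has at most $\iota$ segments. By (F2), the copies of Exp3.P in one phase lose at most $m_i\iota\mu/(8\lambda)\le\mu$ in total. On a won backed segment, the learner at $va$ gains at least
$$\hat U-\mu_j/8\ge G+\mu_j-\mu/8-\mu_j/8\ge G+3\mu/4.$$
So, apart from the Exp3.P losses, no stage lowers the gain and every success raises it by at least $3\mu/4$.

**Phases.** Phase $i$ has $\mu=\mu^{(i)}=4^i\mu^{(0)}$, where $\mu^{(0)}\le363L^{3/2}\lambda\varepsilon$. Say that the phase *fails* if all its stages are ripe but fewer than $32L$ succeed.

Condition on all randomness except the draws $(l,r)$ at $v$, and reveal these in the order of the stages. Chernoff's bound shows that phase $i$ fails with probability at most $\exp(-8\min\{2^i,\iota\})$.

Suppose phase $i$ starts with shortfall at most $20L\mu^{(i)}$, as the first phase does, and does not fail. Either one of its references has shortfall at most $4L\mu^{(i)}$, or its successes add $24L\mu^{(i)}$. In both cases it ends with shortfall at most $5L\mu^{(i)}=20L\mu^{(i-1)}$.

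Let $i^*$ be the largest index of a failed phase, or $0$ if none fails. It follows that every reference and output in phase $i$ has shortfall at most $22L\mu^{(\max\{i,i^*\})}$.

**Cost of the lanes.** A level-$j$ probe lane is used at most $L$ times. By (2) and (P), each use falls behind the reference by at most $(21+\Lambda/8)\mu_j\le\Lambda\mu_j$. A learner lane is used at most once and falls behind by at most $22\mu_j$. The weighted total for one stage is at most
$$\sum_j\Big(2A\,\frac{w4^{-j}}{A\Lambda}\,L\Lambda+22w4^{-j}\Big)\mu_j\le48Lw\mu.$$
Since $m_iw_i\le8^{-i}/8$, the learner at $v$ has shortfall at most
$$22L\mu^{(i^*)}+\sum_i(88+48)Lm_iw_i\mu^{(i)}\le56L\mu^{(0)}4^{i^*}.\tag{4}$$

Except with probability $e^{-\iota}$, no phase with $2^i\ge\iota$ fails, and then $4^{i^*}\le\iota^2$. Since $\Lambda/\lambda\ge2^{15}\iota^5$, a union bound over $t$ shows that the learner at $v$ satisfies
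$$G\ge V_v-\Lambda E_h/\sqrt p\quad\text{on every prefix}.\tag{5}$$

**Chance nodes.** Under the same conditioning, the variables $\min\{4^{i^*},\iota^2\}$ of the $5S$ children are independent, with means at most $2$. By Hoeffding's inequality, their sum exceeds $15S$ with probability at most $\exp(-10S/\iota^4)\le e^{-\iota}$.

By (4), the total shortfall is therefore $O(SL^{5/2}\lambda\varepsilon)$. Since $d\ge\sqrt A$, we have $L^{5/2}=O(\sqrt d)$. This proves (L) at height $h+1$.

### A.3 The Probe

Write $U^-=U^\beta$ and $U^+=U^{4\beta}$, and likewise $D_a^\pm$. Put $\kappa=4/\Lambda$. The parameters satisfy $4\kappa\le b$ and $5b\rho\le\varepsilon_0$. In episode $t$, abbreviate $\hat D_a(t-1)$ to $\hat D_a$. The choice of $j_a$ gives
$$\varepsilon_{j_a}\le\varepsilon_0+\kappa\hat D_a,\qquad\varepsilon_{\bar\jmath_a}\le\rho+\kappa\hat D_a.\tag{6}$$

**Completing the table.** For the analysis, give every pair $(a,j)$ a probe, whether or not $a\in\mathcal A_j$. Assign each active episode to at most one pair, choosing $(a,j)$ with probability $pq_j$. This is possible because $pA\le1$.

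The probes with $a\in\mathcal A_j$ then have the same joint law as in the algorithm. The values $\hat D_a$ and $j_a$ use only levels $j\ge j_*$. Hence the complete tables are independent of $(\mathcal A_j)$ and $Z$. We condition on these tables.

**Upper bounds.** We show by induction on $t$ that $x_{a,j}\le U_v^+(t)$ and $\hat D_a(t)\le2D^+_a(t)$. The first follows from $x_{a,j}\le U^+_{va}+4bD_a^+\le U_v^+$. For the second, (P) gives
$$M-\hat V_{a,\bar\jmath_a}-\varepsilon_{\bar\jmath_a}\le U_v^+-2V_{va}+U_{va}^+\le2(U_v^+-V_{va}).$$
Lemma 3.1 now gives $\mathbb EZ^U\le U_v^+$ and $\mathbb EZ^V\le V_v$.

**Lower bounds.** We show by induction on $t$ that $M(t)\ge U_v^-(t)-2\rho$. For $1\le s<t$, the hypothesis, the update of $\hat D_a$ and (6) give
$$(U_v^--V_{va})(s)\le M(s)+2\rho-\hat V_{a,\bar\jmath_a}(s)\le(1+\kappa)\hat D_a+3\rho.$$
Episode $t$ adds at most $2$, so
$$D_a^-(t)\le\tfrac32\hat D_a+5\rho.\tag{7}$$

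Let $a$ attain the maximum in (1) for $U_v^-(t)$. By (P) and (7), for all $j\ge j_a$,
$$x_{a,j}\ge y-\varepsilon_j,\qquad\text{where } y=U_v^-(t)+\tfrac b2\hat D_a-\varepsilon_0.$$
With (6), this gives $M(t)\ge U_v^-(t)-2\rho$, which completes the induction. Lemma 3.1 also gives $\mathbb EZ^U\ge y-2\varepsilon_{j_a}\ge U_v^--3\varepsilon_0$.

Next let $a$ attain $V_v(t)$. Then $\hat V_{a,j}\ge2V_v-U_{va}^+-\varepsilon_j$, and so
$$\mathbb EZ^V\ge2V_v-U_{va}^+-2\varepsilon_0-4\kappa D_a^+\ge2V_v-U_v^+-2\varepsilon_0.$$

**Gain.** Let $s\le t$ be the last episode in which lane $(a,j)$ runs its probe. If $j<j_{\max}$, then (7) gives
$$(V_v-V_{va})(s)\le\tfrac32\Lambda\varepsilon_j+5\rho\le2\Lambda\varepsilon_j.$$
If $j=j_{\max}$, the same bound holds because $\varepsilon_j\ge T$. Apply (P) up to $s$ and (5) afterwards. The lane gains at least
$$V_v(s)+V_v((s,t])-4\Lambda\varepsilon_j\ge V_v(t)-4\Lambda\varepsilon_j.$$
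We have $\sum_j2^jdq_j\varepsilon_j\le\varepsilon_0$, and the remaining lane has weight at least $3/7\ge q_0$. Hence the probe at $v$ gains at least $V_v-5\Lambda\varepsilon_0$.

**Chance nodes.** Given the tables, the outputs of the $5S$ children are independent, and each lies in an interval of length $2S^{1/4}\varepsilon_0$. By Hoeffding's inequality, their sum is within $S\varepsilon_0$ of its mean except with probability $2e^{-\sqrt S/10}\le e^{-\iota}$.

After subtracting $S\varepsilon_0$, all three parts of (P) hold with $25S\varepsilon_0$ in place of $\varepsilon$. Since $25S\varepsilon_0=25S\sqrt{2d}\,E_h/\sqrt p\le E_{h+1}/\sqrt p$, the induction is complete.

### A.4 Proof of Theorem 5.1

For large $C_0$, (L) holds at the root with probability at least $1-1/T$. As $U\ge V$, the regret in rewards on the balanced tree is then at most
$$\lambda\sqrt A\,E_K=2^{15}32^{K/2}A^{3/2}\iota^5\,C_1\sqrt{2\iota\,(C_1^2Sd)^K\,T}.$$
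Add the uniform episodes and the $O(1)$ contribution of the failure events. Multiply by $K$ to return to losses, and use $Sd=O(B)$. ∎

## Appendix B. Lower Bound Analysis

### B.1 Hard MDPs Design

Fix the initial state, and write $\tau=(a^0,s^1,\dots,s^{K-1},a^{K-1})$.

**Lemma B.1.** For every function $f(\tau)\in[0,A^{-K}/2]$ there is a random MDP with the following law under every policy. Each new state is uniform given the observed past. The only nonzero loss is at the last step, and it equals $1-r$, where $r\sim\mathrm{Bern}(1/2+f(\tau))$ given $\tau$.

We draw this MDP independently in each episode. The best policy in hindsight does at least as well as the best policy in expectation, so it suffices to bound the regret in the resulting stochastic tree.

First suppose that $S$ or $A$ is bounded by a constant.

- If $S$ is bounded, then $B=O(A)$. Letting $f$ depend only on the actions gives an $A^K$-armed bandit.
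- If $A$ is bounded, then $B=O(S)$. Letting $f$ depend only on the states and the last action gives $S^{K-1}$ separate bandits.

The standard bounds $c\sqrt{A^KT}$ and $c\sqrt{S^{K-1}T}$ (Auer et al., 2002) use gaps below $A^{-K}/2$ and prove the theorem in these cases. From now on $S$ and $A$ are large.

With $m$ from Lemma 6.1, put
$$N_0=\big\lceil T(Sm/4)^{1-K}\big\rceil,\qquad N_{h+1}=N_hSm/4,\qquad\eta=\frac1{S\sqrt{2N_0}}.$$
Then $N_0\ge(SA)^{2K}$, $N_{K-1}\ge T$ and $\eta\le A^{-K}/2$.

The *value* of a subtree is its optimal mean reward. We construct random chance nodes of height $h$ and numbers $\phi_h,g_h$ such that
$$\text{label }0\Rightarrow\text{value}\le\phi_h,\qquad\text{label }1\Rightarrow\text{value}\in[\phi_h+g_h,\ \phi_h+2g_h].\tag{8}$$

**Leaves.** A leaf with label $\xi$ has mean $1/2+\xi\eta$. Take $\phi_0=1/2$ and $g_0=\eta$.

**Decision nodes.** A node with label $\xi$ draws $A-1$ labels from $\nu_\xi$ and attaches independent chance nodes of height $h$ with those labels. Below its last action, all leaves have mean $\phi_h$.

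Its value minus $\phi_h$ is $0$ if all labels vanish, and lies in $[g_h,2g_h]$ otherwise. The mean $y_\xi$ of this excess satisfies $y_1\ge0.95g_h$ and $y_0\le0.02g_h$.

**Chance nodes.** A node with label $\xi$ has $S$ independent decision nodes with label $\xi$, conditioned on their average excess being within $g_h/10$ of $y_\xi$. The excluded event has probability at most $2e^{-S/200}$. Then (8) holds with
$$\phi_{h+1}=\phi_h+y_0+g_h/10,\qquad g_{h+1}=y_1-y_0-g_h/5\ge g_h/2.$$
Each $\phi_h$ is at least $1/2$ and is below the value of a node with label $1$. By induction, all leaf means stay in $[1/2,1/2+\eta]$.

### B.2 Proof of Theorem 5.2

The *advantage* of a strategy is the total variation distance between its transcripts under the two labels.

**Lemma B.2.** Suppose that no strategy using $N$ episodes has advantage above $\delta$ against a labelled random subtree. Then the subtree can be simulated exactly as follows. With probability $\delta$, independently of the label, the simulator reads the label at the start. Otherwise it reads the label only when episode $N+1$ begins.

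We claim that $N_h$ episodes give advantage at most $1/S$ against a chance node of height $h$. For a leaf, Pinsker's inequality gives $\sqrt{2N_0}\,\eta=1/S$.

Assume the claim at height $h$, and consider $mN_h/2$ episodes at a decision node. Simulate its children independently by Lemma B.2. Fewer than $m/2$ children receive more than $N_h$ episodes. The number of labels read at the start is $\mathrm{Bin}(A-1,1/S)$. Since $A/m=O(\log S)$, this number exceeds $m/2$ with probability at most
$$\big(2eA/(mS)\big)^{m/2}\le S^{-3}.$$
Otherwise at most $m$ labels are read. By exchangeability, labels read in an adaptive order have the law of fixed coordinates. Lemma 6.1 therefore bounds the advantage by $2S^{-3}$.

Now consider $N_{h+1}$ episodes at a chance node. Some child receives more than $mN_h/2$ of them with probability at most $Se^{-mN_h/12}$. Stop the interaction if this happens, remove the conditioning, and change the labels of the $S$ children one at a time. The advantage is at most
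$$Se^{-mN_h/12}+4e^{-S/200}+S\cdot2S^{-3}\le1/S.$$
This proves the claim.

At the initial state, let action $1$ lead to a chance node of height $K-1$ with a uniformly random label. Let all other actions have mean reward $\phi_{K-1}+g_{K-1}/2$.

By (8), a wrong decision about action $1$ costs at least $g_{K-1}/2$. By the claim, the decision is wrong with probability at least $1/4$ in every episode. The average regret over the random tree is therefore at least
$$\frac{g_{K-1}T}8\ge\frac{2^{1-K}\eta T}8\ge\frac1{16S}\sqrt{(Sm/16)^{K-1}\,T}.$$
Some fixed tree attains this bound, and $Sm\ge cB$. ∎

## Appendix C. Proof of Lemmas

**Proof of Lemma 2.1.** Play uniformly in each episode with probability $\gamma=C\iota(SA)^K/T$. Consider a history with $i$ states and $i-1$ actions. An episode is active there if those actions would produce those states. The history gets a *tick* when a uniform episode visits it, which happens independently with probability $\gamma A^{1-i}$ per active episode.

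Put $\theta_i=\gamma A^{1-i}T/S^i\ge C\iota$. Cut time at this history into blocks. A block ends after $\lceil\theta_i\rceil$ ticks, or when the current block of the parent history ends. The empty history has one block. The current block is known before each episode.

Apply Chernoff's bound to all histories and intervals. With probability at least $1-1/T$, every block has at most $2T/S^i$ active episodes, and every block ended by ticks has at least $T/(2S^i)$.

Below one parent block and one action, the active episodes of different next states are disjoint and number at most $2T/S^{i-1}$. So at most $4S$ blocks end by ticks, and there are at most $S$ others. Take the blocks as decision nodes, number siblings in order of creation, and pad with inactive nodes. ∎

**Proof of Lemma 3.1.** For $j<j_*$, put $k_j=k/2^j$. Divide $[A]$ into $k_j^2$ groups of size at most $2A/k_j^2$, and let
$$f_j(z)=\left(\frac{\mathsf T_{k_j}\big((1+k_j^{-2})z\big)}{\mathsf T_{k_j}(1+k_j^{-2})}\right)^4=\sum_{i=0}^{4k_j}c_{j,i}z^i.$$
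The denominator is at least $2$. Hence $f_j(1)=1$, and $0\le f_j\le1/16$ on $[0,1-k_j^{-2}]$. The Chebyshev recurrence and $(1+k_j^{-2})^{k_j}\le2$ give $\sum_i|c_{j,i}|\le3^{4k_j}$.

Independently for each $j$, sample $4k_j$ groups with replacement, and let $\mathcal A_j$ be their union. Then $|\mathcal A_j|\le8A/k_j=2^jd$. For $Y\subseteq[A]$, put
$$F_j(Y)=\sum_ic_{j,i}\,\mathbf 1\{\text{the first $i$ sampled groups miss }Y\}.$$
The mean of $F_j(Y)$ is $f_j$ evaluated at the fraction of groups that miss $Y$. It equals $1$ if $Y=\emptyset$ and lies in $[0,1/16]$ otherwise.

Let $Y_j(\theta)=\{a:j\ge j_a,\ x_{a,j}>\theta\}$, and define
$$Z=M+\int_M^{M+\rho}\Big(1-\prod_{j<j_*}F_j(Y_j(\theta))\Big)\,d\theta.$$

For part 1, $|Z-M|\le2k^23^{8k}\varepsilon_0\le3^{9k}\varepsilon_0\le S^{1/4}\varepsilon_0$.

The mean $\Pi(\theta)$ of the product lies in $[0,1]$ and equals $1$ above the largest score. This proves part 2, and also $\mathbb EZ\ge M$.

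The latter bound proves part 3 if $j_a\ge j_*$ or $M\ge y$. Otherwise $y-\rho\le M<y$. If $j_a<j\le j_*$ and $\theta<y-\varepsilon_{j-1}$, then the sets $Y_{j_a}(\theta),\dots,Y_{j-1}(\theta)$ contain $a$, so $\Pi(\theta)\le16^{j_a-j}$. Therefore
$$\mathbb EZ\ge y-\int_M^y\Pi(\theta)\,d\theta\ge y-\sum_{j\ge j_a}16^{j_a-j}\varepsilon_j\ge y-2\varepsilon_{j_a}.\qquad∎$$

**Proof of Lemma 3.2.** For (b), let $X=\max_{J\preceq I}(U_v^\beta-z)(J)$. Subtracting the hypothesis from (1) gives $X\le R+bX$.

The other parts follow by induction up the tree. Leaves and chance nodes are immediate, so consider a decision node $v$.

(a) We have $D_a^\beta\ge0$, so $U^\beta\ge V$. If an episode raises every $U^\beta_{va}$ by at most $\delta\ge0$, then by (1) it raises $U^\beta_v$ by at most $\delta/(1-b)$. At a chance node only one child changes. Finally, $\prod_{h\ge1}(1-\beta2^{-h})^{-1}\le2$.

(c) Let $z=(U_v^{2\beta}+V_v)/2$, so that $z\le U_v^{2\beta}$. For each $a$, the induction hypothesis gives $z\ge U_{va}^\beta+bD_a^{2\beta}$. Hence (b) applies with $R=0$.

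(d) Put $\bar U(J)=\sum_iU^{2\beta}(I_i\cap J)$. Summing (1) over the pieces gives
$$\bar U_v(J)\ge\bar U_{va}(J)+2b\max_{J'\preceq J}(\bar U_v-\bar V_{va})(J').$$
By induction $\bar U_{va}\ge U_{va}^\beta+2b\Delta_{va}$, so
$$\bar U_v(J)\ge U_{va}^\beta(J)+2b\max_{J'\preceq J}(\bar U_v-V_{va})(J').$$
The last maximum is at least $\Delta_v(J)$. Hence $z=\bar U_v-b\Delta_v$ satisfies (b) with $R=0$. ∎

**Proof of Lemma 6.1.** Let $A'=A-1$, and let $n\ge1$ satisfy $603n^2\le A'$. Take the $n+1$ Chebyshev extremal points $z_i$ of the interval $[1,1+200n^2]$. Lagrange interpolation gives weights $c_i$ with $P(0)=\sum_ic_iP(z_i)$ whenever $\deg P\le n$. Their signs alternate, so
$$\sum_ic_i=1,\qquad\sum_i|c_i|=\mathsf T_n\Big(1+\frac1{100n^2}\Big)\le\cosh\frac{\sqrt2}{10}<1.02.$$

Normalize $\delta_0+\sum_ic_i^-\delta_{z_i}$ and $\sum_ic_i^+\delta_{z_i}$ to probability laws, for labels $0$ and $1$ respectively. Their first $n$ moments agree. Given $z$ drawn from one of them, let the bits be independent $\mathrm{Bern}(3z/A')$. Then $\nu_0(\mathbf 0)\ge0.99$ and $\nu_1(\mathbf 0)\le e^{-3}<0.05$.

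Expand the law of $m$ bits in powers of $z$. Terms of degree at most $n$ cancel, so the total variation distance is at most
$$\sum_{i>n}\binom mi\Big(\frac{1206n^2}{A'}\Big)^i.$$
This is $0$ if $m\le n$, and at most $2^{-n}$ if $m\le A'/(7000n)$.

The largest admissible $n$ allows $m=\Omega(\sqrt A)$. If $n=\lceil3\log_2S\rceil$ is admissible, it allows every $m\le cA/\log S$. If it is not admissible, then $A/\log S=O(\sqrt A)$. Take the better choice and round $m$ down to a multiple of $4$. ∎

**Proof of Lemma B.1.** Draw a uniform path $\sigma=(\alpha^0,\sigma^1,\dots,\sigma^{K-1},\alpha^{K-1})$, and set $\sigma^0=s^0$. The pair $(\sigma^i,\alpha^i)$ leads to $\sigma^{i+1}$. Every other pair leads to a uniform state different from $\sigma^{i+1}$. Draw $r$ with mean $1/2+A^Kf(\sigma)$ at the last pair of $\sigma$, and with mean $1/2$ at the other last-layer pairs.

It suffices to check the law for each fixed action sequence. Each $\sigma^{i+1}$ is uniform and independent of the past, so $s^{i+1}$ is uniform too. The last pair of $\sigma$ is reached exactly when $\tau=\sigma$. Given $\tau$, this event has probability $A^{-K}$. ∎

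**Proof of Lemma B.2.** For a partial transcript $z$, let $F_\xi(z)$ be the probability of its responses given its actions. On transcripts of $N$ episodes, put $\omega=\min\{F_0,F_1\}$. Extend $\omega$ backwards by summing over responses and minimizing over actions. Then $\omega\le F_\xi$ everywhere, and $\omega(\emptyset)$ equals one minus the best advantage. So $\omega(\emptyset)\ge1-\delta$.

Let the system $R$ choose each response with probability proportional to $\omega$. Forward induction gives $\omega(\emptyset)R(z)\le\omega(z)$. Hence $F_\xi=(1-\delta)R+\delta F'_\xi$ for a valid system $F'_\xi$.

With probability $\delta$, simulate $F'_\xi$. Otherwise simulate $R$, which does not use the label. After $N$ episodes, continue with the conditional law under $F_\xi$. ∎
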